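# The Exact Approximation Threshold of Trajectory Optimization with Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offline problem of minimizing a quadratic cost over the trajectories of a linear system interconnected with Lipschitz nonlinearities. This nonconvex problem underlies nonlinear model predictive control and nonlinear smoothing. Our main result determines how well it can be approximated in high dimension. The answer is a number $\rho^*$, computed from the linear part by a semidefinite program. A new algorithm, Optimistic Estimate and Track (OET), attains every ratio above $\rho^*$ with a dimension-free number of model evaluations, up to an additive error that decays geometrically. Every ratio below $\rho^*$ requires exponentially many evaluations, and is NP-hard to attain for ReLU networks. Finally, we compute $\rho^*$ in closed form for standard tracking problems. One consequence is that, for strongly convex optimization with nonlinear switching cost, no efficient algorithm improves on the ratio of the online algorithm ROBD, even if it is shown the entire future.

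## 1 Introduction

We study the computational limits of trajectory optimization. A planner is given a nonlinear model and a quadratic cost, and must choose a sequence of inputs. Model predictive controllers solve such a problem at every step, and maximum a posteriori smoothers solve one to reconstruct a state sequence. Guarantees for these methods usually assume that the problem is solved to near global optimality, although it is nonconvex [1]. This leaves a basic question open: *how close to the global optimum can an efficient algorithm get?*

Existing approaches have two limitations. First, global methods such as dynamic programming take time exponential in the dimension [2]. Second, local methods have global guarantees only in special cases. Roulet, Srinivasa, Fazel and Harchaoui [3] prove global convergence of iterative LQR when the linearized dynamics are surjective and controls are free of cost. Once controls are penalized, stationary points can be poor even for a pendulum [1]. Such examples rule out particular methods, but do not say what other algorithms can achieve.

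Our starting point is the work of Pan, Shi, Lin and Wierman [4] on online optimization with feedback delay and nonlinear switching cost. Their algorithm fills in missing information by iterated optimistic estimates. Their analysis uses the nonlinearity only through two Lipschitz comparisons: one between the optimum and an auxiliary trajectory, and one between the auxiliary trajectory and the trajectory played. It therefore competes with the global optimum of a nonconvex problem without ever searching for it.

We carry this idea to the offline problem. An offline planner knows the future, but it too lacks information, because it can evaluate the dynamics at only a few points of a high-dimensional space. We estimate the unevaluated dynamics optimistically and track the resulting plan. With the right weights in the Lipschitz comparisons, this turns out to be optimal among all efficient algorithms.

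### 1.1 Contributions

We answer the question above for quadratic costs and any fixed causal interconnection of linear maps and Lipschitz nonlinearities. The model allows underactuation, partial observation and memory.

More specifically, we define a threshold $\rho^*$ and show that OET attains every larger ratio (Theorem 1). We then show that every smaller ratio requires $e^{\Omega(d)}$ queries in dimension $d$ (Theorem 2) and is NP-hard to attain (Theorem 3). We know of no earlier tight approximation result for this problem.

Finally, we evaluate the threshold. For the dynamics $y_t=y_{t-1}+F_t(y_{t-1})+u_t$, with $L$-Lipschitz $F_t$ and tracking weight $m$, its long-horizon value is exactly $1+L^2/m$. For time-varying chains it is given by two scalar Riccati recursions. This second formula shows that two online phenomena from [4], the competitive ratio of ROBD and the factor $L^{2k}$, are also barriers to efficient offline computation.

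## 2 Model and Preliminaries

Signals are real matrices with $d$ columns, with the Frobenius norm and inner product. There is a decision $u$, and there are signals $x$ and $g$ whose rows are split into blocks $x_1,\dots,x_T$ and $g_1,\dots,g_T$. For weights $\nu\in\mathbb R_{\ge0}^T$ we write $\|x\|_\nu^2=\sum_t\nu_t\|x_t\|^2$.

An *architecture* consists of matrices $(A,B,C,D)$. An *instance* adds a dimension $d$, a target $v$, and 1-Lipschitz maps $\delta_1,\dots,\delta_T$. The problem is to minimize
$$
J(u)=\|Cg+Du-v\|^2,\qquad\text{where}\quad x=Ag+Bu,\quad g_t=\delta_t(x_t). \tag{1}
$$
We abbreviate the last constraint as $g=\delta(x)$. Other Lipschitz constants can be absorbed into $A$ and $B$. We make two assumptions.

- **(A1)** $A$ is strictly block lower triangular, so $u$ determines $x$ and $g$ by forward simulation.
- **(A2)** For all $(u,g)$, $Cg+Du=0$ implies $u=0$. This holds, for example, if every decision variable is penalized.

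By (A2), $J$ is coercive and attains its minimum, denoted $\mathrm{OPT}$. We consider two forms of access to $\delta$. In the *query model*, an algorithm evaluates the maps $\delta_t$ at points of its choice. In the *network model*, all data are rational and the maps are given as ReLU networks, promised to be 1-Lipschitz.

**Example 1 (Control and smoothing).** Consider minimizing $\sum_t\|C_ty_t-v_t\|^2+\|u_t\|^2$ subject to
$$
y_t=A_ty_{t-1}+B_tu_t+E_t\,\delta_t(G_ty_{t-1}+H_tu_t),\qquad y_0=0 .
$$
Eliminating $y$ gives (1). For $d=1$ this is an arbitrary linear system with Lipschitz nonlinear terms. For larger $d$, each state variable is a vector, such as the position or velocity of a system with $d$ degrees of freedom. If $u$ is process noise and $v$ is data, the same problem is maximum a posteriori smoothing, also called weak-constraint 4D-Var.

We now define the threshold. The following signals may have any number of columns.

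- A *primal witness* is a pair $(u,g)$ such that $e=Cg+Du$ and $x=Ag+Bu$ satisfy $\|e\|\le1$ and $s_t:=\|x_t\|^2-\|g_t\|^2\ge0$ for all $t$.
- An *adjoint witness* is a pair $(h,q)$ with $D^\top h+B^\top q=0$ and $\|h\|\le 1$, such that $p=C^\top h+A^\top q$ satisfies $s'_t:=\|p_t\|^2-\|q_t\|^2\ge0$ for all $t$.

Maximizing over both witnesses, set
$$
\beta=\max\sum_{t=1}^T\sqrt{s_ts'_t},\qquad \rho^*=1+\beta^2. \tag{2}
$$
Informally, $s_t$ is the Lipschitz slack that a unit of cost can buy at stage $t$, and $s'_t$ measures how much that slack is worth.

Witnesses have bounded norm. Indeed, (A2) bounds $u$, and then (A1) and $\|g_t\|\le\|x_t\|$ bound $g$ by forward induction. Backward induction bounds $q$ in the same way. All constraints are linear in the Gram matrices of the witnesses. Hence the maximum is attained, and (2) is a semidefinite program that does not involve $d$.

### 2.1 Related Work

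The closest guarantees come from online algorithms. Regularized Online Balanced Descent (ROBD) was introduced in [5], extended to linear memory in [6], and analyzed for Lipschitz switching costs in [4]. Run offline, it is a constant-factor approximation for fully actuated systems. Its lower bounds rely on an unknown future, so they say nothing about offline algorithms. Lin, Goel and Wierman [7] show that lookahead can give ratios close to one for nonconvex costs, using exact solutions of nonconvex subproblems. For linear systems, optimal competitive ratios of the form one plus a squared norm appear in [8].

Moment and sum-of-squares relaxations certify the suboptimality of a trajectory instance by instance; see [9] and its references. Our result is instead a worst-case threshold. It is similar in spirit to Raghavendra's theorem for constraint satisfaction [10], although the techniques are different.

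Several of our tools are classical. Weighted Lipschitz inequalities are standard in robust control [11], and our coupled primal and adjoint matrix inequalities have the form used in gain scheduling [12]. Our surrogate cost is built from minorants of the Fitzpatrick function [13], written for nonexpansive maps. Hiding a random direction is a standard method for query lower bounds [14]. Encoding NP witnesses by list-decodable codes appears in [15].

## 3 An Optimal Approximation Algorithm

OET uses weights that depend only on the architecture. For $\rho>1$ and $\gamma\in(0,\frac12]$, a *$(\rho,\gamma)$-certificate* consists of weights $0<\mu_t\le\kappa_t$ and a matrix $K$ such that, for all $(u,g)$,
$$
\|Ag+Bu\|_\kappa^2\le(1-\gamma)\left(\|g\|_\kappa^2+\|Cg+Du\|^2\right), \tag{3}
$$
$$
\|(A+BK)g\|_\mu^2+\frac{\|(C+DK)g\|^2}{\rho-1}\le(1-\gamma)\|g\|_\mu^2. \tag{4}
$$
If these inequalities hold for one column, they hold for every $d$.

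A *plan* is a pair $w=(u,g)$ that need not satisfy $g=\delta(x)$. Write $x(w)=Ag+Bu$ and $e(w)=Cg+Du$. An evaluation of $\delta$ at $z$ gives the penalty
$$
\Gamma_\nu(w;z)=\|g-\delta(z)\|_\nu^2-\|x(w)-z\|_\nu^2 .
$$
This is nonpositive on every true trajectory. Adding it to the cost therefore gives an optimistic estimate of that cost.

**Algorithm 1: Optimistic Estimate and Track (OET)**

*Parameters:* a certificate, integers $n$ and $I$, and a step size $\theta$. Put $M=A+BK$.

1. Let $w_0$ be the true trajectory generated by $u=0$.
2. For $i=0,\dots,I$, write $w_i=(u,g)$ and $x=x(w_i)$, and do the following.
   - **Track.** Starting from $\Delta^0=0$, compute $\Delta^{j+1}=\delta(x+M\Delta^j)-g$ for $j=0,\dots,n$. Set $z=x+M\Delta^n$ and $\tilde u_i=u+K\Delta^n$. Compute $J(\tilde u_i)$ by simulation.
   - **Estimate.** Find the minimizer $\hat w_i$ of
   $$\Phi_i(w)=\|e(w)-v\|^2+\Gamma_\mu(w;z)+\Gamma_{\kappa-\mu}(w;x).$$
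   - **Update.** Set $w_{i+1}=(1-\theta)w_i+\theta\hat w_i$.
3. Output the candidate $\tilde u_i$ of least cost.

Every $\Phi_i$ has the same quadratic part,
$$
H(w)=\|e(w)\|^2+\|g\|_\kappa^2-\|x(w)\|_\kappa^2,
$$
which is positive definite by (3) and (A2). Thus the surrogate has a known shape, and its minimizer is revealed only after the plan is chosen. This is the feedback model of [4] with one round of delay. The update is an ROBD step on the revealed cost, since it minimizes $\Phi_i(w)+\frac{1-\theta}{\theta}H(w-w_i)$.

### 3.1 Main Result: A Dimension-Free Approximation

Given a certificate, let
$$
\Lambda=1+\frac{\|C\|}{\sqrt{\rho-1}}\sum_{j=0}^{T-1}\|A\|^j,
$$
where the operator norms use $\|\cdot\|_\mu$ on $x$ and $g$.

**Theorem 1.** *For every $\rho>\rho^*$ there is a rational $(\rho,\gamma)$-certificate for some $\gamma>0$. Given any $(\rho,\gamma)$-certificate and $\varepsilon,\eta\in(0,1]$, run OET with*
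$$
\theta=\frac{\varepsilon\gamma^4}{288},\qquad n=\left\lceil\frac2\gamma\ln\frac{9\Lambda}{\gamma}\right\rceil,\qquad I=\left\lceil\frac2\theta\ln\frac1{\theta\eta}\right\rceil .
$$
*On every instance, its output satisfies*
$$
J(u)\le\rho\big((1+\varepsilon)\,\mathrm{OPT}+\eta J(0)\big).
$$
*It evaluates each $\delta_t$ at most $(I+1)(n+2)+1$ times, independently of $d$.*

For a fixed architecture, the remaining work is $O(d)$ arithmetic operations per evaluation. For fixed parameters, OET therefore runs in polynomial time in the network model. The dependence on $\eta$ is logarithmic. If $\mathrm{OPT}>0$, the guarantee becomes purely multiplicative once $\eta\le\varepsilon\,\mathrm{OPT}/J(0)$.

### 3.2 Tightness: Query Complexity and NP-Hardness

The ratio in Theorem 1 cannot be improved for any architecture.

**Theorem 2.** *Fix an architecture and $1\le\rho<\rho^*$. There are $c,\eta>0$ such that the following holds for all large $d$. Any randomized algorithm that finds $u$ with $J(u)\le\rho\,\mathrm{OPT}+\eta J(0)$, with probability at least $\frac12$ on every instance, makes at least $e^{cd}$ queries in the worst case. This holds even if the maps are $C^\infty$ and each query returns all derivatives.*

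**Theorem 3.** *Fix a rational architecture and $1\le\rho<\rho^*$. There is $\eta>0$ such that finding $u$ with $J(u)\le\rho\,\mathrm{OPT}+\eta J(0)$ is NP-hard in the network model.*

**Remark 1.** A bound on curvature does not avoid Theorem 2. Replacing $\delta_t$ by $R\,\delta_t(\cdot/R)$ and $v$ by $Rv$ preserves all cost ratios and divides second derivatives by $R$.

## 4 Proofs

We first prove the upper bound, and then derive both lower bounds from one construction. Two technical lemmas are proved in the appendix.

### 4.1 Proof of Theorem 1

The existence of certificates follows from convex duality; see Appendix A.

**Lemma 4.** *Every $\rho>\rho^*$ admits a rational $(\rho,\gamma)$-certificate for some $\gamma>0$.*

The next lemma shows that tracking is expensive only when the new evaluations expose the plan as too optimistic.

**Lemma 5.** *In every round, $J(\tilde u_i)\le\rho\,\Phi_i(w_i)$. Moreover, $\|\Delta^j\|_\mu\le\frac2\gamma\|\Delta^1\|_\mu$ for all $j$.*

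*Proof.* Write $\alpha=\sqrt{\rho-1}$, $\Delta=\Delta^n$ and $\tau=\gamma/(3\Lambda)$. By (4), the map $\Delta'\mapsto\delta(x+M\Delta')-g$ contracts $\|\cdot\|_\mu$ by the factor $\sqrt{1-\gamma}\le1-\gamma/2$. This gives the second claim. With the choice of $n$, it also gives $\|\Delta^{n+1}-\Delta\|_\mu\le\frac\tau3\|\Delta^1\|_\mu$. Therefore
$$
\|\Delta^1\|_\mu\le\|\Delta^1-\Delta^{n+1}\|_\mu+\|\Delta^{n+1}-\Delta\|_\mu+\|\Delta\|_\mu\le2\|\Delta\|_\mu+\tfrac13\|\Delta^1\|_\mu .
$$
So $\|\Delta^1\|_\mu\le3\|\Delta\|_\mu$, and
$$
\|\Delta^{n+1}-\Delta\|_\mu\le\tau\|\Delta\|_\mu. \tag{5}
$$

Let $\tilde g$ be the true signal generated by $\tilde u_i$. The map $g'\mapsto\delta(Ag'+B\tilde u_i)$ is $\|A\|$-Lipschitz and sends $g+\Delta$ to $g+\Delta^{n+1}$. By (A1), it reaches $\tilde g$ after $T$ iterations. Hence (5) gives
$$
\|C(\tilde g-g-\Delta)\|\le\alpha(\Lambda-1)\tau\|\Delta\|_\mu .
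$$
Put $a=\|(C+DK)\Delta\|/\alpha$, which is at most $\|\Delta\|_\mu$ by (4). The residual of $\tilde u_i$ is $(e(w_i)-v)+(C+DK)\Delta+C(\tilde g-g-\Delta)$, so
$$
\sqrt{J(\tilde u_i)}\le\|e(w_i)-v\|+\alpha\big(a+(\Lambda-1)\tau\|\Delta\|_\mu\big). \tag{6}
$$

Now let $S=\Gamma_\mu(w_i;z)=\|\Delta^{n+1}\|_\mu^2-\|M\Delta\|_\mu^2$. By (4) and (5),
$$
S\ge a^2+(\gamma-2\tau)\|\Delta\|_\mu^2\ge a^2+3(\Lambda-1)\tau\|\Delta\|_\mu^2\ge\big(a+(\Lambda-1)\tau\|\Delta\|_\mu\big)^2 .
$$
The last step uses $a\le\|\Delta\|_\mu$ and $(\Lambda-1)\tau\le1$. Applying Cauchy–Schwarz to (6) yields
$$
J(\tilde u_i)\le(1+\alpha^2)\big(\|e(w_i)-v\|^2+S\big).
$$
The remaining term of $\Phi_i(w_i)$ is $\Gamma_{\kappa-\mu}(w_i;x)=\|\Delta^1\|^2_{\kappa-\mu}\ge0$. ∎

*Proof of Theorem 1.* By Lemmas 4 and 5, it suffices to find a round in which
$$
\Phi_i(w_i)\le(1+\varepsilon)\mathrm{OPT}+\eta J(0).
$$
Let $w^*=(u^*,g^*)$ be an optimal trajectory. The Lipschitz condition gives $\Phi_i(w^*)\le\mathrm{OPT}$ for all $i$. We use the potential $H_i=H(w_i-w^*)$. Since $w_0$ and $w^*$ are both true trajectories,
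$$
H_0\le\|e(w_0)-e(w^*)\|^2\le4J(0).
$$
By (3), every plan $w'=(u',g')$ satisfies
$$
\|x(w')\|_\kappa^2\le\|e(w')\|^2+\|g'\|_\kappa^2\le H(w')/\gamma. \tag{7}
$$

We first bound the value and slope of $\Phi_i$ at $w_i$. Define $R\ge0$ by
$$
R^2=\|e(w_i)-v\|^2+\|\Delta^{n+1}\|_\mu^2+\|M\Delta^n\|_\mu^2+\|\Delta^1\|_{\kappa-\mu}^2 .
$$
Since $\Delta^1=\delta(x)-g$, the Lipschitz condition and (7) give
$$
\|\Delta^1\|_\kappa\le\|x-x(w^*)\|_\kappa+\|g-g^*\|_\kappa\le2\sqrt{H_i/\gamma}.
$$
By Lemma 5, the last three terms of $R^2$ sum to at most $8\|\Delta^1\|_\kappa^2/\gamma^2\le32H_i/\gamma^3$. Also $\|e(w_i)-v\|\le\sqrt{\mathrm{OPT}}+\sqrt{H_i/\gamma}$. Thus
$$
\Phi_i(w_i)\le R^2,\qquad R\le\sqrt{\mathrm{OPT}}+6\sqrt{H_i/\gamma^3}. \tag{8}
$$

Expand $\Phi_i(w_i+w')=\Phi_i(w_i)+2\ell(w')+H(w')$, where
$$
\ell(w')=\langle e(w_i)-v,e(w')\rangle-\langle\Delta^{n+1},g'\rangle_\mu+\langle M\Delta^n,x(w')\rangle_\mu-\langle\Delta^1,g'\rangle_{\kappa-\mu}.
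$$
Cauchy–Schwarz and (7) give $\ell(w')^2\le2R^2H(w')/\gamma$. At the minimizer $w'=\hat w_i-w_i$ we have $\ell(w')=-H(w')$. Therefore
$$
H(\hat w_i-w_i)\le\frac{2R^2}\gamma\le\frac{4\,\mathrm{OPT}}\gamma+\frac{144H_i}{\gamma^4}. \tag{9}
$$

Next we bound the change in potential. Since $\Phi_i(w)=\Phi_i(\hat w_i)+H(w-\hat w_i)$, expanding the update gives
$$
H_{i+1}=(1-\theta)H_i+\theta\big(\Phi_i(w^*)-\Phi_i(w_i)\big)+\theta^2H(\hat w_i-w_i).
$$
Substituting (9) and the value of $\theta$,
$$
H_{i+1}\le(1-\theta/2)H_i+\theta\big((1+\varepsilon)\mathrm{OPT}-\Phi_i(w_i)\big).
$$
If $\Phi_i(w_i)\le(1+\varepsilon)\mathrm{OPT}$ for some $i<I$, we are done. Otherwise $H_I\le4J(0)e^{-\theta I/2}\le4\theta\eta J(0)$, and (8) gives
$$
\Phi_I(w_I)\le(1+\varepsilon)\mathrm{OPT}+\frac{72H_I}{\varepsilon\gamma^3}\le(1+\varepsilon)\mathrm{OPT}+\eta J(0).\qquad∎
$$

### 4.2 Proof of Theorem 2

We turn the optimal witnesses in (2) into an instance. The adjoint witness defines a linear system in which the target is expensive to reach. The primal witness defines a cheap motion in additional coordinates. A scalar function $\phi$, which we call the gate, lets this motion help only if it has the right direction.

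**Lemma 6.** *Let $1\le\rho<\rho^*$. There are an integer $r$ and rationals $\zeta\in(0,1)$ and $\eta,V>0$ with the following property. For every $N$ and every 1-Lipschitz $\phi:\mathbb R^N\to\mathbb R$ with $\phi(0)=0$, there is an instance $\mathcal I(\phi)$ of dimension $r(N+1)$ such that:*

1. *Each $\delta_t(y)$ is a linear function of $y$ plus a fixed matrix times $\phi(X_t(y))$, where $X_t$ is linear. The coefficients and the target do not depend on $\phi$, and their entries come from a finite set of rationals independent of $N$.*
2. *In $\mathcal I(0)$, every decision costs at least $V$.*
3. *If $\phi(\omega)=1-\zeta$ for some unit vector $\omega$, then $\rho\,\mathrm{OPT}+\eta J(0)<V$ in $\mathcal I(\phi)$.*

*Proof.* Take optimal witnesses $(\bar u,\bar g)$ and $(h,q)$, with associated signals $\bar x,\bar e,p$. Pad them with zeros to a common number $r$ of columns. Write a signal with $r(N+1)$ columns as $y=(y^0,y^1,\dots,y^N)$, where each copy $y^k$ has $r$ columns.

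Let $\hat x_t=\bar x_t/\|\bar x_t\|^2$ and $\hat p_t=p_t/\|p_t\|^2$, with $0/0=0$. Note that $\bar x_t=0$ forces $\bar g_t=0$ and $s_t=0$. Likewise, $p_t=0$ forces $q_t=0$ and $s_t'=0$. Define $X_t(y)=(\langle\hat x_t,y^k\rangle)_{k=1}^N$ and
$$
\delta_t(y)^0=\hat p_t\Big(\langle q_t,y^0\rangle+\sqrt{s_ts_t'}\,\phi(X_t(y))\Big),\qquad
\delta_t(y)^k=\bar g_t\langle\hat x_t,y^k\rangle\quad(k\ge1). \tag{10}
$$

*The maps are 1-Lipschitz.* For two inputs, let $a$ be the distance between their copies $0$, and let $b$ be the distance between their images under $X_t$. Since $\|q_t\|^2+s_t'=\|p_t\|^2$, Cauchy–Schwarz bounds the squared distance between the outputs by
$$
\|\hat p_t\|^2\big(\|q_t\|a+\sqrt{s_t'}\sqrt{s_t}\,b\big)^2+\|\bar g_t\|^2b^2\le a^2+(s_t+\|\bar g_t\|^2)b^2=a^2+\|\bar x_t\|^2b^2 .
$$
This is at most the squared distance between the inputs.

*The target.* Suppose all gates take a common value $\varphi$. Then copy $0$ is a linear system, and
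$$
Cg^0+Du^0=\mathcal Ru^0+\varphi f
$$
for a linear map $\mathcal R$ and a fixed signal $f$. By (A2), $\mathcal R$ is injective. The adjoint equations and (10) give
$$
\langle h,Cg^0+Du^0\rangle=\langle p,g^0\rangle-\langle q,x^0\rangle=\varphi\beta .
$$
So $h$ is orthogonal to the range of $\mathcal R$, and $\langle h,f\rangle=\beta$. The distance $\beta_1$ from $f$ to that range therefore satisfies $\beta_1\ge\beta>0$. Set $c=1+\beta_1^{-2}$ and $v=(cf,0,\dots,0)$.

*The gap.* The optimum of $\mathcal I(0)$ is $c^2\beta_1^2=c(1+\beta_1^2)\ge c\rho^*$.

Now suppose $\phi(\omega)=1-\zeta$ with $\|\omega\|=1$. Choose $u^k=\omega_k\bar u$ for $k\ge1$. Induction on $t$ gives $x^k=\omega_k\bar x$ and $g^k=\omega_k\bar g$. These copies cost $\|\bar e\|^2\le1$ in total, and $X_t(x_t)=\omega$ whenever $s_t>0$. Optimizing over $u^0$ gives
$$
\mathrm{OPT}\le1+(c-1+\zeta)^2\beta_1^2,
$$
which tends to $c$ as $\zeta\to0$. Also $J(0)=\|v\|^2$ does not depend on $N$ or $\phi$. Choose a rational $V\in(c\rho,c\rho^*)$, and then choose $\zeta$ and $\eta$ small. Properties 2 and 3 then hold with strict inequalities.

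*Rationality.* The construction uses finitely many real coefficients, independent of $N$ and $\phi$. Multiply each $\delta_t$ by a factor slightly below one. Then round the coefficients and the target to sufficiently close rationals, leaving zeros unchanged.

The Lipschitz bound above depends continuously on the norms of the coefficients, so it remains at most one. The optimum of $\mathcal I(0)$ is continuous in the coefficients because $\mathcal R$ is injective. The cost of the decision exhibited above is continuous uniformly in $N$ and $\phi$, because copy $k$ remains $\omega_k$ times a fixed signal and $\phi$ is 1-Lipschitz. Hence the strict inequalities survive. ∎

*Proof of Theorem 2.* Take $N=\lfloor d/r\rfloor-1$, and let the maps and the target be zero on any leftover columns. Choose smooth 1-Lipschitz functions $\chi,\psi:\mathbb R\to\mathbb R$, with bounded second derivatives, such that:

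- $\chi$ is the identity on $[-1,1]$, and $|\chi|\le2$;
- $\psi$ vanishes on $(-\infty,\zeta/2]$, and $\psi(1)=1-\zeta$.

For a uniformly random $\xi\in\{\pm1\}^N$, set
$$
\phi_\xi(X)=\psi\Big(\frac1N\sum_{k=1}^N\xi_k\,\chi(\sqrt N X_k)\Big).
$$
This function is 1-Lipschitz, vanishes at $0$, and equals $1-\zeta$ at $\xi/\sqrt N$. For fixed $X$, Hoeffding's inequality shows that $\phi_\xi$ vanishes on a neighborhood of $X$ with probability at least $1-e^{-N\zeta^2/32}$.

Fix the random bits of an algorithm that makes at most $Q$ queries. Run it on $\mathcal I(0)$ and simulate its output there. This produces at most $Q+T$ gate arguments, none of which depends on $\xi$. If $\phi_\xi$ vanishes near all of them, the algorithm behaves identically on $\mathcal I(\phi_\xi)$, and its output has the same cost. That cost is at least $V$, so the algorithm fails by Lemma 6.

Averaging over the random bits, the success probability is at most $(Q+T)e^{-N\zeta^2/32}$. Hence $Q\ge e^{\Omega(d)}$. ∎

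### 4.3 Proof of Theorem 3

We replace the random direction by an encoding of a satisfying assignment. The gate must lose almost nothing in its Lipschitz constant, since any such loss would reduce the ratio. Appendix B constructs it using list decoding.

**Lemma 7.** *Fix a rational $\zeta\in(0,1)$. Given a Boolean formula, one can construct in polynomial time a ReLU network for a 1-Lipschitz function $\phi:\mathbb R^N\to\mathbb R$ with $\phi(0)=0$ and the following properties. If the formula is unsatisfiable, then $\phi\equiv0$. Otherwise, $\phi(\omega)=1-\zeta$ for some unit vector $\omega$.*

*Proof of Theorem 3.* Given a formula, build $\mathcal I(\phi)$ from Lemmas 6 and 7. Suppose $J(u)\le\rho\,\mathrm{OPT}+\eta J(0)$. Then $J(u)<V$ if and only if the formula is satisfiable. Simulation computes $J(u)$ exactly in polynomial time. ∎

## 5 Connection to Control and Online Optimization

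We now evaluate $\rho^*$ for two families. Throughout, $y_0=0$ and each $F_t:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz, with $L>0$. Statements of NP-hardness assume that the architecture is rational.

### 5.1 Tracking with a Known Linear Part

Let $m>0$ and $a\in[0,1]$. Consider
$$
\min_y\ \sum_{t=1}^T m\|y_t-v_t\|^2+\|y_t-ay_{t-1}-F_t(y_{t-1})\|^2. \tag{11}
$$
This is (1) with decision $y$, $x_t=Ly_{t-1}$ and $\delta_t=F_t(\cdot/L)$. A target in the second residual can be absorbed into $F_t$.

**Corollary 8.** *Let $Q$ be the positive solution of $Q=m+(1-a)^2Q/(Q+L^2)$. The threshold of (11) is at most*
$$
1+\frac{mL^2}{Q^2}
$$
*and converges to this value as $T\to\infty$. For every larger ratio, OET needs a number of evaluations per stage that is independent of both $T$ and $d$.*

The proof is in Appendix C. These dynamics satisfy the surjectivity condition of [3], and $1/m$ is the relative weight on the control. Thus every positive control cost creates a hardness gap, and the gap is asymptotic to $L^2/m$ as that cost vanishes.

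For $a=1$ the limit is $1+L^2/m$. When $L=\sqrt m$ this equals $2$, whereas the online guarantee of [4, Corollary 2] grows like $m^{-1/2}$ as $m\to0$.

### 5.2 Time-Varying Chains and the Value of Lookahead

Let $b_t,m_t\ge0$. Consider
$$
\min_u\ \sum_{t=1}^Tm_t\|y_t-v_t\|^2+\|u_t\|^2\qquad\text{s.t.}\quad y_t=F_t(y_{t-1})+b_tu_t. \tag{12}
$$
Zero weights model stages with no actuation or no observation. Starting from $\Sigma_0=\Pi_{T+1}=0$, define the scalar filtering and control Riccati recursions
$$
\Sigma_t=\frac{b_t^2+L^2\Sigma_{t-1}}{1+m_t(b_t^2+L^2\Sigma_{t-1})},\qquad
\Pi_t=\frac{m_t+L^2\Pi_{t+1}}{1+b_t^2(m_t+L^2\Pi_{t+1})}.
$$

**Corollary 9.** *The threshold of (12) is $\rho^*=1+L^2\max_t\Sigma_{t-1}\Pi_t$.*

The proof is in Appendix D. For example, fix $m_t=m>0$ and $L>1$. Let $b_t=0$ in the last $k<T$ stages and $b_t=1$ before them. Then
$$
\Pi_{T-k+1}=\frac{m(L^{2k}-1)}{L^2-1},
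$$
which is the lower bound for $k$ rounds of delay in [4, Theorem 4]. Moreover, $\Sigma_{T-k}\ge1/(1+m)$, every $\Sigma_t\le1/m$, and $\Pi_t\le1$ for $t\le T-k$. Hence $\rho^*=\Theta(L^{2k})$, even though no information is delayed.

Finally, consider the online problem of [4] without delay. The hitting costs are nonnegative and $m$-strongly convex, and the switching cost is $\frac12\|y_t-F(y_{t-1})\|^2$ for an $L$-Lipschitz map $F$. Define
$$
\rho_{\mathrm{ROBD}}=\frac12\left(1+\frac{L^2-1}m+\sqrt{\Big(1+\frac{L^2-1}m\Big)^2+\frac4m}\right).
$$
By [4, Lemma 7], applied with memory one and $\lambda=1/\rho_{\mathrm{ROBD}}$, the cost of ROBD is at most $\rho_{\mathrm{ROBD}}\cdot\mathrm{OPT}$.

**Corollary 10.** *For this problem, every ratio below $\rho_{\mathrm{ROBD}}$ requires $e^{\Omega(d)}$ queries and is NP-hard to attain. This holds even when the hitting costs are quadratic and all given in advance.*

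*Proof.* In (12), take $b_t=1$ for all $t$ and $m_t=m$ for $t<T$. As $T\to\infty$, $\Sigma_{T-1}$ increases to the positive fixed point $\Sigma$ of its recursion. The number $\rho=1+L^2\Sigma$ satisfies $(\rho-1)(1+m\rho)=L^2\rho$, so it equals $\rho_{\mathrm{ROBD}}$. Also $\Pi_T\to1$ as $m_T\to\infty$. For suitable fixed $T$ and $m_T$, Theorems 2 and 3 therefore apply to any given smaller ratio.

It remains to make the dynamics time-invariant. Use states $Y=(Y^0,\dots,Y^T)$, put the target $v_t$ in slot $t$, and define
$$
F(Y)=\big(0,F_1(Y^0),\dots,F_T(Y^{T-1})\big).
$$
This map is $L$-Lipschitz. Every trajectory costs at least as much as its diagonal $y_t=Y_t^t$ costs in (12). The hard instances have $F_t(0)=0$, so equality holds when all other slots are zero. ∎

## 6 Concluding Remarks

We have determined the approximation threshold of trajectory optimization with quadratic costs and Lipschitz dynamics, for every architecture satisfying (A1) and (A2). Optimistic estimation followed by tracking reaches the threshold, and neither derivatives nor an explicit description of the model allow an efficient algorithm to pass it, unless P = NP.

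The upper bound holds in every dimension. The lower bounds are worst-case statements in which the architecture is fixed and $d$ grows, so low-dimensional or more structured models may admit better ratios. Thresholds for general convex costs and for hard state or input constraints remain open.

# Appendix

## A Proof of Lemma 4

Let $\alpha=\sqrt{\rho-1}>\beta$. For single-column signals, define $x,e,p,s,s'$ as in Section 2, but without the sign and norm constraints. We claim that there are $\kappa,\sigma\in\mathbb R^T$ satisfying:

- **(P)** $\|e\|^2-\sum_t\kappa_ts_t>0$ for all $(u,g)\ne0$.
- **(D)** $\|h\|^2-\sum_t\sigma_ts_t'>0$ for all $(h,q)\ne0$ with $D^\top h+B^\top q=0$.
- **(X)** $\begin{pmatrix}\kappa_t&1/\alpha\\1/\alpha&\sigma_t\end{pmatrix}\succ0$ for all $t$.

These conditions ask an affine family of block-diagonal symmetric matrices to meet the positive definite cone. Suppose it does not. Separation then gives positive semidefinite blocks $W,W',Z_1,\dots,Z_T$, not all zero, whose inner product with every member of the family is nonpositive.

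Factor $W$ and $W'$ as Gram matrices of multi-column signals $(u,g)$ and $(h,q)$, where $D^\top h+B^\top q=0$. The coefficients of $\kappa_t$ and $\sigma_t$ in the inner product must vanish. Hence $s_t=(Z_t)_{11}\ge0$ and $s_t'=(Z_t)_{22}\ge0$.

Since witnesses are bounded, $e=0$ implies $(u,g)=0$, and $h=0$ implies $q=0$. The constant term of the inner product and the homogeneity of (2) now give
$$
\|e\|^2+\|h\|^2\le-\frac2\alpha\sum_t(Z_t)_{12}\le\frac2\alpha\sum_t\sqrt{s_ts_t'}\le\frac{2\beta}\alpha\|e\|\,\|h\|.
$$
As $\beta<\alpha$, this forces $e=0$ and $h=0$. Then all the blocks vanish, a contradiction. This proves the claim.

By (X), the weights are positive and $\mu_t:=1/(\alpha^2\sigma_t)<\kappa_t$. Condition (P) gives (3) for small $\gamma$.

For (4), let $u=Kg$ minimize $U=\|Cg+Du\|^2+\|Ag+Bu\|_{1/\sigma}^2$. At the minimizer, put $h=e$ and $q_t=x_t/\sigma_t$. The normal equations say that $D^\top h+B^\top q=0$, and we have $U=\|h\|^2+\|q\|_\sigma^2$. If $U>0$, then (D) gives $\|p\|_\sigma^2<U$, so
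$$
U=\langle h,e\rangle+\langle q,x\rangle=\langle p,g\rangle\le\|p\|_\sigma\|g\|_{1/\sigma}<\sqrt U\,\|g\|_{1/\sigma}.
$$
Thus, for all $g\ne0$,
$$
\|(C+DK)g\|^2+\|(A+BK)g\|_{1/\sigma}^2<\|g\|_{1/\sigma}^2. \tag{13}
$$
Dividing by $\alpha^2$ gives (4) for small $\gamma$. The inequalities are strict, so $\kappa$, $\mu$ and $K$ can be perturbed to rationals. ∎

## B Proof of Lemma 7

We use the following consequence of list decoding for concatenated Reed–Solomon and Hadamard codes [15, 16].

> For fixed $\zeta>0$ there is a polynomial-time encoding $E:\{0,1\}^\ell\to\{\pm1\}^N$, with $N=\mathrm{poly}(\ell)$, and a deterministic polynomial-time algorithm that, given $\xi\in\{\pm1\}^N$, outputs a list containing every $a$ with $\langle\xi,E(a)\rangle\ge\zeta N/2$.

We may assume that the block length is a perfect square, by repeating each codeword $N$ times and decoding each repetition separately.

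Let $\mathrm{clip}$ denote coordinatewise projection onto $[-1,1]$. Put $y=\mathrm{clip}(\sqrt N X)$ and
$$
\phi(X)=\max\Big\{0,\ \max_{a\text{ satisfying}}\frac{\langle y,E(a)\rangle}N-\zeta\Big\}.
$$
This is a maximum of 1-Lipschitz functions, and $\phi(0)=0$. It vanishes identically if the formula is unsatisfiable. It equals $1-\zeta$ at $E(a)/\sqrt N$ for any satisfying $a$. It remains to compute $\phi$ exactly with a network of polynomial size.

*Decoding sign vectors.* Running the decoder and checking each listed assignment gives a polynomial-size Boolean circuit with outputs $c^1(\xi),\dots,c^{m}(\xi)$. Each output is either the zero vector or the encoding of a satisfying assignment. Every such encoding with $\langle\xi,E(a)\rangle\ge\zeta N/2$ occurs among them.

Represent truth values by $\pm1$, and each output coordinate by the average of two wires. Replace AND, OR and NOT by minimum, maximum and negation. This extends each $c^l$ to a ReLU network that is 1-Lipschitz in $\ell_\infty$.

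*Reducing to sign vectors.* Let $P=\lceil2N/\zeta\rceil$ and
$$
\xi^j=\mathrm{clip}\big(Py+(P+1-2j)\mathbf 1\big),\qquad j=1,\dots,P.
$$
In each coordinate, at most one of the $P$ arguments lies in $(-1,1)$. So at most $N$ of the $\xi^j$ fail to be sign vectors. Also $\frac1P\sum_j\xi^j=y$, since in each coordinate both sides equal $-1$ at $-1$ and have slope one on $[-1,1]$.

Suppose $\langle y,E(a)\rangle\ge\zeta N$. The $\xi^j$ that are not sign vectors contribute at most $N^2/P\le\zeta N/2$ to this inner product. Hence some sign vector $\xi^j$ has $\langle\xi^j,E(a)\rangle\ge\zeta N/2$.

*Discarding invalid outputs.* Let $\nu(\xi)=\max_k(1-|\xi_k|)$, which is the $\ell_\infty$ distance from $\xi\in[-1,1]^N$ to a nearest sign vector. Define
$$
\Psi_{jl}=\frac1{2N}\sum_{k=1}^N\Big(|y_k+c_k^l(\xi^j)|-|y_k-c_k^l(\xi^j)|\Big)-\nu(\xi^j).
$$
For $|y_k|\le1$, the function $c\mapsto(|y_k+c|-|y_k-c|)/2$ is 1-Lipschitz and equals $y_kc$ at $c\in\{-1,0,1\}$. If $\xi'$ is a sign vector nearest to $\xi^j$, it follows that
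$$
\Psi_{jl}\le\langle y,c^l(\xi')\rangle/N\le\phi(X)+\zeta .
$$
If $\phi(X)>0$, apply the previous step to a maximizing assignment $a$. This gives $j$ and $l$ such that $\xi^j$ is a sign vector and $c^l(\xi^j)=E(a)$, so equality holds for this pair. Therefore
$$
\phi(X)=\max\{0,\ \max_{j,l}\Psi_{jl}-\zeta\}.
$$
The right side is a rational ReLU network that can be constructed in polynomial time. ∎

## C Proof of Corollary 8

Let $S$ be the shift $(Sy)_t=y_{t-1}$. Put $Z=I-aS$ and $\kappa=Q/L^2$. All singular values of $Z$ are at least $1-a$. Minimizing over $g$ and using the equation for $Q$ gives
$$
m\|y\|^2+\|Zy-g\|^2+\kappa\|g\|^2\ge m\|y\|^2+\frac\kappa{1+\kappa}\|Zy\|^2\ge Q\|y\|^2. \tag{14}
$$
The same holds with $Z^\top$ in place of $Z$. For this architecture, $x=LSy$, and eliminating $h$ from the adjoint equations gives
$$
\|e\|^2=m\|y\|^2+\|Zy-g\|^2,\qquad m\|h\|^2=m\|p\|^2+\|Z^\top p-LS^\top q\|^2,
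$$
with $p$ and $q$ free. Applying (14) to both expressions,
$$
\frac Q{L^2}\sum_ts_t\le\|e\|^2,\qquad\frac Qm\sum_ts_t'\le\|h\|^2. \tag{15}
$$
These inequalities do not require $s$ or $s'$ to be nonnegative. For witnesses, Cauchy–Schwarz gives $\beta^2\le mL^2/Q^2$.

For the reverse inequality, let $c=(1-a)/(1+\kappa)$. The equation for $Q$ gives
$$
m+(1-a-c)^2=\kappa(L^2-c^2),
$$
so $c<L$. Take $y_t=p_t=1$ and $q_t=c/L$ for all $t$. Take $g_1=0$ and $g_t=c$ for $t\ge2$. All slacks are nonnegative, and $s_t=L^2s_t'=L^2-c^2$ for $t\ge2$. Both $\|e\|^2$ and $m\|h\|^2$ equal $T\kappa(L^2-c^2)+O(1)$. After normalization,
$$
\beta^2\ge\frac m{\kappa^2L^2}-o(1)=\frac{mL^2}{Q^2}-o(1).
$$

Finally, let $\rho>1+mL^2/Q^2$. Choose $L'>L$, with corresponding $Q'$, such that $B'=mL'^2/Q'^2<\rho-1$. Apply (15) with $L'$, together with the non-strict form of the argument for (13). This shows that the constant weights $\mu_t=\kappa_t=Q'/L'^2$ give a certificate with
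$$
1-\gamma=\max\left\{\frac12,\ \frac{L^2}{L'^2},\ \frac{B'}{\rho-1}\right\}.
$$
Here $A=0$ and $\|C\|=L'/\sqrt{Q'}$. So neither $\gamma$ nor $\Lambda$ depends on $T$. ∎

## D Proof of Corollary 9

A primal witness has $y_t=g_t+b_tu_t$ and $s_t=L^2\|y_{t-1}\|^2-\|g_t\|^2$. By induction, $\Sigma_{t-1}=0$ forces $y_{t-1}=g_t=0$, so we may read $0/0$ as $0$ below.

Put $P_t=b_t^2+L^2\Sigma_{t-1}$. Cauchy–Schwarz gives
$$
\frac{\|y_t\|^2}{P_t}\le\|u_t\|^2+\frac{\|g_t\|^2}{L^2\Sigma_{t-1}} .
$$
Since $1/\Sigma_t=m_t+1/P_t$ when $P_t>0$, this rearranges to
$$
\frac{\|y_t\|^2}{\Sigma_t}-\frac{\|y_{t-1}\|^2}{\Sigma_{t-1}}+\frac{s_t}{L^2\Sigma_{t-1}}\le m_t\|y_t\|^2+\|u_t\|^2. \tag{16}
$$
Summing over $t$ yields $\sum_ts_t/(L^2\Sigma_{t-1})\le1$.

For each $j$, the value $s_j=L^2\Sigma_{j-1}$ is attained. Set $y_{j-1}=\sqrt{\Sigma_{j-1}}$. Working backward over $t<j$, set
$$
u_t=\frac{b_ty_t}{P_t},\qquad y_{t-1}=\frac{L\Sigma_{t-1}y_t}{P_t},\qquad g_t=Ly_{t-1}.
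$$
For $t\ge j$, set $u_t=g_t=0$. Equality holds in (16) at every stage, so this is a witness.

Now let $h_t$ be the adjoint component paired with $\sqrt{m_t}\,y_t$. The adjoint equations give $p_t=\sqrt{m_t}\,h_t+Lq_{t+1}$, where $q_{T+1}=0$. They also force the component paired with $u_t$ to equal $-b_tp_t$. The norm constraint is therefore
$$
\sum_t\|h_t\|^2+b_t^2\|p_t\|^2\le1 .
$$
This is the primal system in reversed time, with $b_t$ and $\sqrt{m_t}$ exchanged and with slacks $L^2s'_t$. The same argument gives $\sum_{t\ge2}s_t'/\Pi_t\le1$. It also shows that $s_j'=\Pi_j$ is attained for each $j\ge2$, taking $q_1=0$.

Since $s_1=0$, Cauchy–Schwarz gives $\beta^2\le L^2\max_t\Sigma_{t-1}\Pi_t$. Choosing both witnesses at a maximizing index gives equality. ∎
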